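# Label-Optimal Co-Training for Every PAC-Learnable Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training uses two views of each example to replace labels with unlabeled data. Its polynomial-time guarantees have so far required more than learnability, such as noise tolerance, one-sided error, a mistake bound, or special geometry. We show that none of these is needed when the learner may choose which labels to see. Under weak dependence between the views, and also under a much milder condition, our algorithm CoVeR turns any PAC learner into a co-training algorithm with polynomial overhead. Its label complexity depends neither on the target error $\epsilon$ nor on the strength of the dependence. For a class of VC dimension $d$ with a consistency oracle, it uses $O((d+\log(1/\delta))/p)$ labels, where $p$ lower bounds the two class probabilities and $\delta$ is the failure probability. We also prove two tight lower bounds, both under exact conditional independence. Every oracle-efficient algorithm needs $\Omega(d/p)$ labels, and one that cannot choose its labeled examples needs $\Omega(d/\epsilon)$.

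## 1 Introduction

Many data sets describe each object twice: a web page has its text and its incoming links, and a video has its frames and its sound. If either view determines the label, then every unlabeled example is a constraint, because the two target functions must agree on it. Co-training (Blum and Mitchell, 1998) uses these constraints to learn from few labels.

Using them efficiently is a long-standing difficulty (Blum and Balcan, 2007). A classifier for one view can label data for the other, but it makes mistakes, and a PAC learner promises nothing on mislabeled data. Existing analyses therefore assume stronger learners. Blum and Mitchell (1998) require tolerance to classification noise, and Balcan et al. (2004) require learning from positive examples alone. Blum and Mansour (2017) treat homogeneous halfspaces when the data have a margin and are centered at the origin.

The most general results under weak dependence are due to Diakonikolas et al. (2024), who let the learner query labels from a stream. For classes with an efficient mistake-bound learner, they obtain a label complexity independent of $\epsilon$. For general VC classes they obtain $\tilde O(d\log(1/\epsilon))$ labels, through a reduction that is not computationally efficient. For some specific classes, including unions of intervals and homogeneous halfspaces, they give efficient algorithms with $\tilde O(d^2\log(1/\epsilon))$ labels.

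A mistake bound is a strong requirement. Thresholds on the rationals have none. Even over Boolean domains, efficient PAC learning does not imply efficient mistake-bound learning if one-way functions exist (Blum, 1994). This leaves the following question open:

> *Can every efficiently PAC-learnable class be co-trained efficiently, and how many labels does it take?*

We show that it can, and we determine the number of labels up to a constant factor. The main idea is to maintain, in each view, a small region from which one label should be absent. We construct these regions from the PAC learner so that they can be contradicted only a bounded number of times, and we use the other view to search for contradictions. Our contributions are as follows.

- We give CoVeR (**Co**-training with **Ve**tted **R**egions), which uses arbitrary PAC learners as black boxes. It reaches any error $\epsilon$ with a constant multiple of the labels those learners need for error $p/16$, plus $O(\log(1/\delta)/p)$.
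- For VC classes with an efficient consistency algorithm, this gives polynomial time and $O((d+\log(1/\delta))/p)$ labels. The result covers general halfspaces without margin or centering. It also allows views that are correlated in every coordinate.
- We prove that oracle-efficient algorithms need $\Omega(d/p)$ labels. Without label queries they need $\Omega(d/\epsilon)$, which is the cost of supervised learning.

**Notation.** We write $[k]=\{1,\dots,k\}$. The index $v\in\{1,2\}$ denotes a view, and $\bar v=3-v$ is the other view. Labels lie in $\{\pm1\}$. For a list $z$ and a point $x$, the list $(z,x)$ is $z$ with $x$ appended. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

## 2 Related Works

**Co-training.** Under conditional independence, Balcan and Blum (2010) learn halfspaces efficiently from a single labeled example. Blum and Mansour (2017) extend this to weak dependence under the geometric conditions above. Querying examples on which the views disagree is the co-testing rule of Muslea et al. (2006). Wang and Zhou (2010) analyze a variant under expansion and further conditions on the hypotheses, with label bounds that grow as $\epsilon$ decreases. The closest work is Diakonikolas et al. (2024), from whom we take the idea of charging each query to a mistake in one of the views. We obtain a bounded number of such mistakes from PAC learnability alone.

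**Learning, refutation and online prediction.** Turning a learner into a test that distinguishes correctly labeled data from random data is standard (Daniely et al., 2014; Vadhan, 2017; Kothari and Livni, 2018). We reveal the input of such a test one point at a time, as in the hybrid argument of Yao (1982). We fill the remaining positions at random, as in the random playout method of Rakhlin et al. (2012). The resulting predictor abstains on most points. Prediction with abstention goes back to Rivest and Sloan (1988), and Goel et al. (2023) study it with adversarially inserted examples. Our lower bounds restrict access to the class to an oracle, in the spirit of Hazan and Koren (2016).

## 3 Preliminaries

Let $\mathcal X_1,\mathcal X_2$ be countable sets of encoded instances, and let $\mathcal C_v$ be a class of functions from $\mathcal X_v$ to $\{\pm1\}$. An example is a pair $(X_1,X_2)\sim D$. There are unknown targets $f_v\in\mathcal C_v$ such that, almost surely,
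$$f_1(X_1)=f_2(X_2)=:Y.$$
We write $D_v$ for the law of $X_v$. The laws $D^y$ and $D_v^y$ are $D$ and $D_v$ conditioned on $Y=y$.

The algorithm receives a stream of independent unlabeled examples and may query the label of the current one. It must output $h_1,h_2$ with $\mathrm{err}(h_v):=\Pr[h_v(X_v)\ne Y]\le\epsilon$ for both views. Its *label complexity* is the number of labels it sees.

**Assumption 3.1.** For a known $p>0$, we have $\Pr[Y=y]\ge p$ for both labels $y$.

**Assumption 3.2.** For known $\lambda\in(0,1]$ and $\kappa\ge1$, for both labels $y$, and for all $S_1\subseteq\mathcal X_1$ and $S_2\subseteq\mathcal X_2$,
$$D^y(S_1\times S_2)\ \ge\ \lambda\,\big(D_1^y(S_1)\,D_2^y(S_2)\big)^{\kappa}.$$

**Remark 3.3.** The case $\lambda=\kappa=1$ is conditional independence, and the case $\kappa=1$ is weak dependence. Larger $\kappa$ allows much more. Suppose that, given the label, the views are functions of two $\rho$-correlated uniform strings in $\{\pm1\}^k$, with $0\le\rho<1$. Reverse hypercontractivity (Borell, 1982; Mossel et al., 2006) says that events $A,B$ on the two strings satisfy $\Pr[A\cap B]\ge(\Pr[A]\Pr[B])^{1/(1-\rho)}$. Thus Assumption 3.2 holds with $\lambda=1$ and $\kappa=1/(1-\rho)$ for every $k$. With $\kappa=1$, the best constant can be as small as $\lambda=(1-\rho)^k$.

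**Definition 3.4 (PAC learner).** An algorithm $\mathcal A_v$ learns $\mathcal C_v$ with sample size $m(\cdot,\cdot)$ if the following holds for every target in $\mathcal C_v$ and every distribution on $\mathcal X_v$. Given $m(\epsilon,\delta)$ independent correctly labeled examples, it outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$.

The learner may be randomized and improper. We use one function $m$ for both views. We impose the learner's time bounds on all inputs, with a default output when they are exceeded. Nothing else is assumed about its behavior on mislabeled samples.

A *consistency oracle* for a class takes a finite labeled set and returns a concept that agrees with it, or reports that none exists.

## 4 Co-Training with Label Queries

### 4.1 The CoVeR Algorithm

Fix $\epsilon,\delta\in(0,1)$. The label complexity is governed by
$$m_0=m\big(\tfrac p{16},\tfrac14\big),\qquad L=\Big\lceil 8m_0+\frac{144}{p}\ln\frac{200}{\delta}\Big\rceil,\qquad \gamma=\frac1{16L},\qquad \tau_t=\frac14+3\gamma t. \tag{4.1}$$
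The remaining parameters affect only the running time and the amount of unlabeled data:
$$\begin{gathered}
\epsilon_1=\frac{\lambda(\gamma\epsilon)^\kappa}{4},\qquad n_1=m\big(\epsilon_1,\tfrac\delta{10}\big),\qquad \eta=\frac{\delta}{10(4L+2n_1)},\qquad \alpha=\eta\gamma,\\
\zeta=\lambda p\,\alpha^{2\kappa},\qquad n=\Big\lceil\frac{\ln(1/\eta)}{\zeta}\Big\rceil,\qquad \beta=\frac{\eta\gamma}{2n},\qquad M=\Big\lceil\frac{1}{2\gamma^2}\ln\frac2{\eta\beta}\Big\rceil .
\end{gathered}\tag{4.2}$$

The algorithm starts with a labeled *reference sample* $(X_{1,i},X_{2,i},Y_i)_{i\in[L]}$. It uses this sample in the following test of whether $L$ given points all have label $y$.

**The test $T_{v,y}(z_1,\dots,z_L)$.**

1. Form the $2L$ labeled points $(z_i,y)$ and $(X_{v,i},Y_i)$, for $i\in[L]$.
2. Draw $m_0$ of them uniformly with replacement. Run $\mathcal A_v$ on these with parameters $(p/16,1/4)$ to obtain $h$.
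3. Let $I$ be the set of indices $i$ for which neither of the two entries with index $i$ was drawn. Accept if
$$\#\{i\in I:h(X_{v,i})=-y\}\ge \frac{pL}4\quad\text{and}\quad\#\{i\in I:h(z_i)=-y\}\le\frac{pL}8 .$$

For a list $z$ of length $t\le L$, define the potential
$$\Psi_{v,y}(z)=\Pr\big[T_{v,y}(z,Z_{t+1},\dots,Z_L)\text{ accepts}\ \big|\ \text{reference sample}\big],$$
where the $Z_i$ are independent draws from $D_v$. For $t<L$, the definition gives
$$\mathbb E_{x\sim D_v}\,\Psi_{v,y}(z,x)=\Psi_{v,y}(z). \tag{4.3}$$

The potential is small on the empty list and large on every list of $L$ points with label $y$. We therefore conjecture that $x$ does not have label $y$ whenever appending it keeps the potential below a slowly rising threshold. By (4.3), this conjecture applies to an $\Omega(1/L)$ fraction of the distribution. Each counterexample is appended to the list, so there can be fewer than $L$ counterexamples.

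**The procedure $\mathrm{Region}(v,y,z)$.** Let $t<L$ be the length of $z$. Draw and store $M$ independent *completions*. Each consists of $L-t-1$ fresh points from $D_v$ and a set of random coins for the test. Let $\widehat\Psi(x)$ be the fraction of completions with which $T_{v,y}$ accepts the completed list $(z,x,\dots)$. Return
$$R=\{x\in\mathcal X_v:\widehat\Psi(x)\le\tau_t+2\gamma\}.$$
Deciding membership in $R$ takes $M$ runs of the test and no new labels.

**Algorithm 1 (CoVeR).**

1. Draw the reference sample and query its $L$ labels.
2. For each $y\in\{\pm1\}$, start with empty lists $z^1,z^2$ and repeat the following round.
   - Set $R_1=\mathrm{Region}(1,-y,z^1)$ and $R_2=\mathrm{Region}(2,y,z^2)$.
   - *Scan.* Draw up to $n$ examples, stopping at the first that lies in $R_1\times R_2$. If there is one, query its label. If the label is $-y$, append $X_1$ to $z^1$. Otherwise append $X_2$ to $z^2$.
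   - *Check.* If the scan found nothing, draw an example conditioned on $X_1\in R_1$ and query its label. If the label is $-y$, append $X_1$ to $z^1$. Otherwise set $R_1^{y}=R_1$ and $R_2^{-y}=R_2$, and end the rounds for this $y$.
3. For each view $v$, generate $n_1$ training points without querying labels. For each point, choose $y$ uniformly, draw an example conditioned on $X_{\bar v}\in R_{\bar v}^{y}$, and record $(X_v,y)$. Run $\mathcal A_v$ on these points with parameters $(\epsilon_1,\delta/10)$, and output the result as $h_v$.

Conditioned examples are drawn by rejection sampling. The algorithm aborts if one of these draws takes more than $\lceil\gamma^{-1}\ln(1/\eta)\rceil$ attempts, or if a list reaches length $L$.

### 4.2 Error-Independent Label Complexity

**Theorem 4.1.** Suppose that Assumptions 3.1 and 3.2 hold, and that $\mathcal A_1,\mathcal A_2$ are PAC learners with sample size $m$. With probability at least $1-\delta$, Algorithm 1 outputs $h_1,h_2$ with $\mathrm{err}(h_1),\mathrm{err}(h_2)\le\epsilon$. It always uses at most
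$$5L=O\Big(m\big(\tfrac p{16},\tfrac14\big)+\frac{\log(2/\delta)}p\Big)$$
labels. If the learners run in polynomial time and $\kappa$ is fixed, then the algorithm runs in time polynomial in $1/\epsilon$, $1/\delta$, $1/p$, $1/\lambda$ and the learners' size parameters.

Hanneke (2016) showed that a class of VC dimension $d$ can be learned from $O((d+\log(1/\delta))/\epsilon)$ examples, by a majority vote of consistent concepts on polynomially many subsamples. Using this learner in Theorem 4.1 gives the following.

**Corollary 4.2.** Suppose in addition that $\mathcal C_1,\mathcal C_2$ have VC dimension at most $d$, where $d\ge1$, and that $\kappa$ is fixed. Then co-training is possible with
$$O\Big(\frac{d+\log(1/\delta)}{p}\Big)$$
labels, polynomial time, and polynomially many calls to their consistency oracles.

**Remark 4.3.** For constant $p$ and $\delta$, Corollary 4.2 uses $O(d)$ labels at every accuracy. This removes the factor $\log(1/\epsilon)$ from the general bound of Diakonikolas et al. (2024) and makes the reduction efficient. For unions of $d$ intervals and for halfspaces in $d$ dimensions, it replaces their $\tilde O(d^2\log(1/\epsilon))$ with $O(d)$. The halfspaces need not be homogeneous, and the bit length of the examples affects only the running time.

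**Remark 4.4.** PAC learnability is also necessary. Given labeled examples for a class $\mathcal C$, we can simulate two balanced, conditionally independent views: choose a uniform label and draw two examples with that label. This is efficient unless one label has probability below $\epsilon$, in which case a constant hypothesis suffices. Error $\epsilon/2$ on the balanced distribution implies error at most $\epsilon$ on the original one. Hence, with label queries, two copies of $\mathcal C$ can be co-trained efficiently if and only if $\mathcal C$ can be PAC learned efficiently.

## 5 Limits of Oracle-Efficient Co-Training

### 5.1 The Oracle Model

With unlimited computation, one can search directly for a nontrivial pair of concepts that agree on the unlabeled data. A single label then suffices under conditional independence (Balcan and Blum, 2010). A lower bound must therefore restrict computation.

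We use the access that Corollary 4.2 needs. The algorithm knows the domain and all numerical parameters, but it can access the class only through a consistency oracle. Its other computation is unrestricted. It may query the label of any example it has drawn, at any time. We call it *passive* if it only sees the labels of the first $\ell$ examples, for some $\ell$ fixed in advance.

### 5.2 Matching Lower Bounds

**Theorem 5.1.** Let $d\ge32$, $N\ge1$ and $0<\theta\le1/8$. There is a finite domain on which the following holds for every algorithm that draws at most $N$ examples, makes at most $2^{d/8}$ oracle calls, and uses at most $d/(80\theta)$ labels.

(a) There are a class $\mathcal C_1=\mathcal C_2$ of VC dimension at most $d+1$, a consistency oracle for it, and an instance with conditionally independent views, such that both class probabilities are at least $\theta$ and $\Pr[\mathrm{err}(h_1)>\theta]\ge1/2$.

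(b) If the algorithm is passive, the instance can be chosen with both class probabilities equal to $1/2$.

**Remark 5.2.** Take $\theta=p$ in part (a). Together with Corollary 4.2, this shows that the worst-case label complexity of oracle-efficient co-training at constant confidence is $\Theta(d/p)$. This holds for $2^{-cd}\le\epsilon\le p\le1/8$ and $\lambda\ge2^{-cd}$, when $d$ is large and $c>0$ is a small constant depending on $\kappa$.

**Remark 5.3.** Take $\theta=\epsilon$ in part (b). A passive algorithm then needs $\Omega(d/\epsilon)$ labels, however large $N$ is. Supervised learning already achieves this order. Thus the label queries in Theorem 4.1 are essential. It also follows that the noise-tolerant learner of Blum and Mitchell (1998) cannot be replaced by an arbitrary PAC learner in a black-box way.

## 6 Conclusion and Future Work

Under weak dependence and with label queries, every efficiently PAC-learnable class can be co-trained efficiently, with a number of labels that does not depend on the target error. For oracle-efficient algorithms, the optimal number is $\Theta(d/p)$ with queries and $\Theta(d/\epsilon)$ without them.

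Our lower bounds concern oracle access, so particular classes may admit better algorithms. It would be useful to obtain the passive lower bound for an explicit class under a standard cryptographic assumption. We also leave open whether an error-independent label bound holds under expansion alone, or when the two targets agree only approximately.

## A Proof of Theorem 4.1

We state four lemmas and derive the theorem from them. The lemmas are proved in Appendix B. The first gives the values of the potential on empty and full lists.

**Lemma A.1.** With probability at least $1-\delta/10$ over the reference sample, the following hold for all $v$ and $y$:

1. $\Psi_{v,y}(\emptyset)\le1/4$.
2. $\Psi_{v,y}(z)\ge1/2$ for every list $z$ of $L$ points with $f_v(z_i)=y$ for all $i$.

The second statement holds for all lists simultaneously, so it applies to lists chosen adaptively.

Call a list $z$ of length $t$ *admissible for $(v,y)$* if $t<L$, all its points have label $y$, and $\Psi_{v,y}(z)\le\tau_t$. For a call to $\mathrm{Region}(v,y,z)$, define its *bad set*
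$$B=\{x:|\widehat\Psi(x)-\Psi_{v,y}(z,x)|>\gamma\}.$$
The next lemma shows that regions are large and that counterexamples preserve admissibility.

**Lemma A.2.** Fix a reference sample satisfying Lemma A.1. Let $z$ be admissible for $(v,y)$, and let $R=\mathrm{Region}(v,y,z)$.

1. With probability at least $1-\eta$ over the completions, $D_v(B)\le\beta$.
2. If $D_v(B)\le\beta$, then $D_v(R)\ge\gamma$.
3. If $x\in R\setminus B$ and $f_v(x)=y$, then $(z,x)$ is admissible for $(v,y)$.

Call a set $R\subseteq\mathcal X_v$ *$c$-pure* if $D_v(R)\ge\gamma$, $D_v^c(R)\ge\gamma$ and $D_v^{-c}(R)\le\alpha$. Such a set satisfies
$$\Pr[Y\ne c\mid X_v\in R]\le\alpha/\gamma=\eta. \tag{A.1}$$
Two large regions that rarely occur together must be pure, with opposite labels.

**Lemma A.3.** Suppose that $D_1(R_1)\ge\gamma$, $D_2(R_2)\ge\gamma$ and $D(R_1\times R_2)<\zeta$. Then there is a label $c$ such that $R_1$ is $c$-pure and $R_2$ is $(-c)$-pure.

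Finally, pure regions in one view suffice to train the other view.

**Lemma A.4.** Suppose that $R_{\bar v}^y$ is $y$-pure for both labels $y$. With probability at least $1-2n_1\eta-\delta/10$, Step 3 for view $v$ does not abort and returns $h_v$ with $\mathrm{err}(h_v)\le\epsilon$.

*Proof of Theorem 4.1.* Each round uses one label. It either lengthens a list or ends the rounds for the current $y$. The algorithm aborts if a list reaches length $L$, so there are at most $2L-1$ rounds for each $y$. Including the reference sample, at most $5L$ labels are used.

For correctness, fix a reference sample satisfying Lemma A.1. The empty lists are then admissible. Consider a round that starts with admissible lists, and condition on everything before it. We exclude five events. The bounds for the last four are conditional on the first not occurring, so that both regions have mass at least $\gamma$.

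1. *One of the two bad sets has mass above $\beta$.* By Lemma A.2, this has probability at most $2\eta$.
2. *A point appended to a list lies in the corresponding bad set.* The scan examines at most $n$ fresh examples and contributes at most $2n\beta\le\eta$. The check contributes at most $\beta/\gamma\le\eta$.
3. *The scan finds nothing although $D(R_1\times R_2)\ge\zeta$.* This has probability at most $e^{-n\zeta}\le\eta$.
4. *The rejection sampling in the check exceeds its limit.* This has probability at most $\eta$.
5. *The check sees label $y$ although $R_1$ is $(-y)$-pure.* By (A.1), this has probability at most $\eta$.

These events have total probability at most $7\eta$. Suppose that none occurs.

If the round appends a point, that point lies in the relevant region, lies outside its bad set, and has the label of its list. Lemma A.2 shows that the lists remain admissible. In particular, neither reaches length $L$.

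If the round is the last one for $y$, its scan found nothing, so $D(R_1\times R_2)<\zeta$. Lemma A.3 applies, and excluding event 5 forces $c=y$. Hence $R_1^y$ is $y$-pure and $R_2^{-y}$ is $(-y)$-pure.

There are at most $4L$ rounds. Except with probability $28L\eta$, Step 2 therefore produces a $y$-pure region $R_v^y$ for all four pairs $(v,y)$. Applying Lemma A.4 to both views bounds the total failure probability by
$$\frac\delta{10}+28L\eta+4n_1\eta+\frac{2\delta}{10}\ \le\ \frac{3\delta}{10}+7\eta(4L+2n_1)\ =\ \delta .$$

For fixed $\kappa$ and polynomial $m$, the quantities $L,n_1,n,M$ in (4.1) and (4.2) are polynomially bounded. The algorithm builds at most $8L$ regions and makes $O\big(Ln+(L+n_1)\gamma^{-1}\ln(1/\eta)\big)$ membership decisions. Each decision runs the test $M$ times. This proves the running time bound. ∎

## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

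Fix $v$ and $y$. For the first statement, let both the reference sample and $z_1,\dots,z_L\sim D_v$ be random. Condition on the positions drawn by the test, on all data with index outside $I$, and on the learner's coins. This fixes $h$. The points $X_{v,i}$ and $z_i$ with $i\in I$ are still independent draws from $D_v$. The two counts in the test are therefore binomial with a common mean $\mu$.

If $\mu\le3pL/16$, the Chernoff bound shows that the first count reaches $pL/4$ with probability at most $e^{-pL/144}$. If $\mu>3pL/16$, the second count is at most $pL/8<2\mu/3$ with probability at most $e^{-\mu/18}\le e^{-pL/96}$. Hence
$$\mathbb E\,\Psi_{v,y}(\emptyset)\le e^{-pL/144}.$$
This argument uses no guarantee on $h$, so it is valid even though the training data may be mislabeled. By Markov's inequality and a union bound over the four pairs $(v,y)$, the first statement fails with probability at most $16e^{-pL/144}$.

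For the second statement, the Chernoff bound shows that the reference sample contains at least $3pL/4$ examples of each label, except with probability $2e^{-pL/32}$. Fix such a sample and any list $z$ of $L$ points with label $y$.

All $2L$ points formed by the test are now correctly labeled. Apply the PAC guarantee to the uniform distribution on them. With probability at least $3/4$, the hypothesis $h$ misclassifies at most $2L\cdot p/16=pL/8$ of them.

Let $J=\{i:Y_i=-y\}$, so that $|J|\ge3pL/4$. Each index lies outside $I$ with probability at most $m_0/L\le1/8$. By Markov's inequality, $|J\cap I|\ge|J|/2\ge3pL/8$ with probability at least $3/4$.

Both events hold with probability at least $1/2$. When they do, the first count is at least $3pL/8-pL/8=pL/4$ and the second is at most $pL/8$, so the test accepts.

The total failure probability over the reference sample is at most $18e^{-pL/144}\le18\delta/200\le\delta/10$. ∎

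### B.2 Proof of Lemma A.2

Write $\Psi=\Psi_{v,y}$, and let $t$ be the length of $z$.

For fixed $x$, the estimate $\widehat\Psi(x)$ is an average of $M$ independent Bernoulli variables with mean $\Psi(z,x)$. Hoeffding's inequality gives $\Pr[x\in B]\le2e^{-2M\gamma^2}\le\eta\beta$. Thus $\mathbb E\,D_v(B)\le\eta\beta$, and Markov's inequality proves the first claim.

For the second claim, (4.3) and admissibility give $\mathbb E_{x\sim D_v}\Psi(z,x)\le\tau_t$. Since $\Psi\ge0$ and $\tau_t+\gamma\le1/2$, Markov's inequality yields
$$D_v\{x:\Psi(z,x)\le\tau_t+\gamma\}\ \ge\ 1-\frac{\tau_t}{\tau_t+\gamma}\ \ge\ 2\gamma .$$
Every point of this set that lies outside $B$ belongs to $R$. Therefore $D_v(R)\ge2\gamma-\beta\ge\gamma$.

For the third claim, $x\in R\setminus B$ implies
$$\Psi(z,x)\le\widehat\Psi(x)+\gamma\le\tau_t+3\gamma=\tau_{t+1}.$$
All points of $(z,x)$ have label $y$. If $t+1=L$, then $\Psi(z,x)\le\tau_L=7/16$, which contradicts the second statement of Lemma A.1. So $t+1<L$, and $(z,x)$ is admissible. ∎

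### B.3 Proof of Lemma A.3

For each label $c$, Assumptions 3.1 and 3.2 give
$$\lambda p\,\big(D_1^c(R_1)D_2^c(R_2)\big)^\kappa\ \le\ D(R_1\times R_2)\ <\ \lambda p\,\alpha^{2\kappa}.$$
It follows that
$$\min\{D_1^c(R_1),\,D_2^c(R_2)\}<\alpha\qquad\text{for both labels }c. \tag{B.1}$$
Since $D_v$ is a mixture of $D_v^{+1}$ and $D_v^{-1}$, there is a label $c_v$ with $D_v^{c_v}(R_v)\ge\gamma>\alpha$. By (B.1), $c_1\ne c_2$. Applying (B.1) to $c_1$ and to $c_2$ gives $D_2^{c_1}(R_2)<\alpha$ and $D_1^{c_2}(R_1)<\alpha$. The lemma holds with $c=c_1$. ∎

### B.4 Proof of Lemma A.4

Consider an ideal training point. It is generated as in Step 3, except that the example is also conditioned on $Y=y$. Ideal points are correctly labeled by $f_v$. Let $Q$ be the law of their instance $X_v$.

For each real training point, rejection sampling exceeds its limit with probability at most $\eta$. By (A.1), the drawn example has $Y\ne y$ with probability at most $\eta$. We can therefore couple the real sample with $n_1$ independent ideal points so that the two coincide with probability at least $1-2n_1\eta$. On the ideal sample, the learner returns a hypothesis $h$ with $Q(h\ne f_v)\le\epsilon_1$, except with probability $\delta/10$.

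Let $E=\{x:h(x)\ne f_v(x)\}$, and suppose that $D_v(E)>\epsilon$. Then $D_v^y(E)>\epsilon$ for some label $y$. Purity and Assumption 3.2 give
$$Q(E)\ \ge\ \frac12\cdot\frac{\Pr[X_v\in E,\ X_{\bar v}\in R_{\bar v}^y\mid Y=y]}{D_{\bar v}^y(R_{\bar v}^y)}\ \ge\ \frac\lambda2(\epsilon\gamma)^\kappa\ >\ \epsilon_1 .$$
This is a contradiction, so $\mathrm{err}(h)\le\epsilon$. ∎

## C Proof of Theorem 5.1

We choose an instance at random and show that the algorithm fails on average. Let $\nu=2\theta\le1/4$, so that the label budget is $\ell\le d/(40\nu)$. The domain of each view is $\{\pm1\}\times[U]$. All $o(1)$ terms refer to $U\to\infty$ with $d,N,\theta$ fixed, and they are uniform over algorithms.

**The class and its oracle.** Draw independent signs $\sigma(u)$ for $u\in[U]$, with $\Pr[\sigma(u)=-1]=\nu$. Let $V=\{u:\sigma(u)=-1\}$. For $F\subseteq[U]$, let $f_F(b,u)=-b$ if $u\in F$, and $f_F(b,u)=b$ otherwise. The class is
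$$\mathcal C=\{f_F:|F|\le d\}\cup\{f_V\},$$
and both targets are $f_V(b,u)=b\,\sigma(u)$.

A shattered set cannot contain both $(1,u)$ and $(-1,u)$. Shattering $d+2$ points with distinct indices $u$ would require $d+3$ different sets $F$ of size greater than $d$, and the class has at most one. So the VC dimension is at most $d+1$.

In an oracle query, call $u$ *marked* if some point $(b,u)$ is given the label $-b$. Let $P$ be the set of marked indices. If the query requires some $u$ to be both inside and outside $F$, the oracle reports that no concept exists. Otherwise, if $|P|\le d$, it returns $f_P$. If $|P|>d$, it returns $f_V$ when $f_V$ is consistent, and reports that no concept exists when it is not. This is a valid consistency oracle.

The *blind oracle* behaves in the same way, except that it always reports that no concept exists when $|P|>d$. Its answers do not depend on $\sigma$. The two oracles can differ only on a query with $|P|>d$ and $P\subseteq V$.

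**The distributions.** Let $D_0$ choose $u$ uniformly. It sets $b=-1$ in case (a), and it chooses $b$ uniformly in case (b). Draw $X_1\sim D_0$ and set $Y=f_V(X_1)$. Then draw $X_2$ independently from $D_0$ conditioned on having label $Y$. The views are conditionally independent. In case (a), $\Pr[Y=1]=|V|/U$, so both class probabilities are at least $\theta$ with probability $1-o(1)$ over $\sigma$. In case (b), both equal $1/2$.

Draw all $N$ examples in advance. We compare the joint law of $\sigma$ and the examples with the following ideal experiment. Choose $2N$ distinct indices uniformly, two for each example. Independently for each example, proceed as follows.

- In case (a), give its two indices a common sign, equal to $-1$ with probability $\nu$.
- In case (b), give them independent signs, each equal to $-1$ with probability $\nu$. Choose $Y$ uniformly, and set $b=Y\sigma(u)$ in each view.

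All remaining signs are independent and equal $-1$ with probability $\nu$.

The two laws are within total variation distance $o(1)$. In case (b), the ideal law is the real law conditioned on the indices being distinct. In case (a), let $U_y$ be the number of indices with label $y$, and put $\nu_{+1}=\nu$ and $\nu_{-1}=1-\nu$. The ratio of the real probability of an ideal outcome to its ideal probability is
$$\frac{U(U-1)\cdots(U-2N+1)}{U^{2N}}\ \prod_{i=1}^N\frac{U\nu_{Y_i}}{U_{Y_i}}.$$
This tends to $1$ in probability by the law of large numbers. We now run the algorithm in the ideal experiment with the blind oracle.

**Labels reveal few elements of $V$.** Let $K$ be the set of indices in $V$ that belong to examples whose labels the algorithm sees. In case (a), each newly queried example is positive with probability $\nu$ given the past. In case (b), the labeled examples are fixed in advance, and each of their indices lies in $V$ with probability $\nu$. In both cases $\mathbb E|K|\le2\nu\ell\le d/20$. Hence $\Pr[|K|>d/2]\le1/10$.

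**The two oracles rarely differ.** Condition on the algorithm's coins, on all $N$ unlabeled examples, and on every label it sees. This determines $K$, all oracle queries, and the output.

Partition the indices outside the labeled examples into groups. Each unlabeled example gives a group of two indices, and each index that appears in no example forms its own group. The algorithm's choices depend only on what we have conditioned on, so the signs of different groups remain independent.

Each index in a group lies in $V$ with conditional probability at most $1/2$. In case (a), and for indices in no example, this probability is $\nu$. In case (b), an unlabeled example reveals only the product of its two signs. The probability is then either $1/2$ or $\nu^2/(\nu^2+(1-\nu)^2)$.

Suppose that $|K|\le d/2$, and consider a query with $|P|>d$. If $P\subseteq V$, then more than $d/2$ of its indices lie outside the labeled examples, and these meet more than $d/4$ groups. So $P\subseteq V$ has conditional probability at most $2^{-d/4}$. A union bound over the $2^{d/8}$ queries gives $2^{-d/8}\le1/16$. Consequently, the runs with the true oracle and the blind oracle coincide with probability at least $1-1/10-1/16$.

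**The blind run has large error.** Under the same conditioning, $h_1$ is fixed. For each of the $U-2N$ indices that appear in no example, let
$$e_u=\Pr_b\big[h_1(b,u)\ne b\,\sigma(u)\big],$$
where $b$ is distributed as under $D_0$. The variables $e_u$ are independent, lie in $[0,1]$, and have mean at least $\min\{\nu,1-\nu\}=2\theta$. Since $\mathrm{err}(h_1)\ge U^{-1}\sum_u e_u$, Hoeffding's inequality gives $\mathrm{err}(h_1)>\theta$ with probability $1-o(1)$.

Now return to the real experiment with the true oracle. The class probabilities are as claimed and $\mathrm{err}(h_1)>\theta$ with probability at least $1-1/10-1/16-o(1)$. For large $U$ this exceeds $1/2$. Averaging over $\sigma$ gives a fixed instance with the required properties. ∎
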